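# The Price of Stale Scores in Unbiased Client Sampling for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based client samplers such as DELTA need a current score from every client. Their practical versions reuse scores from earlier rounds. We determine the worst-case cost of this substitution on smooth nonconvex objectives. Let $\zeta$ and $\zeta_G$ bound the mean and the largest gradient diversity of $m\ge\zeta^2/\epsilon^2$ clients, of which $n$ participate per round. The best unbiased FedAvg method that learns only from contacted clients reaches gradient norm $\epsilon$ in

$$\Theta\Big(\frac{L\Delta}{\epsilon^2}+\kappa\,\frac{L\Delta\zeta^2}{n\epsilon^4}\Big)\ \text{rounds},\qquad \kappa=\min\Big\{\frac{\zeta_G}{\zeta},\ 1+\sqrt{\frac{m\epsilon^3}{\zeta^3}}\Big\}.$$

With current scores, $\kappa$ is replaced by $1$. The lower bound allows dependent sampling, local steps, and any adaptive nonnegative weights with total step size at most $1/L$. It holds even if the server knows the global objective. The loss comes from unbiasedness: a slightly biased sampler matches the oracle up to logarithmic factors.

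## 1 Introduction

In Federated Learning (FL), a server trains a model while hearing from only a few clients per round [2]. Importance sampling reduces the resulting variance by favoring clients with large gradients and reweighting them to keep the update unbiased [3, 4]. DELTA, due to Wang, Guo, Lin and Tang [1], scores clients by local variance and by *gradient diversity*, the distance between the local and the global gradient.

Computing these scores requires every client to work in every round. Wang et al. therefore propose FedPracDELTA, which uses each client's last reported score. Their bound has an extra factor $\tilde U^2$, where $\tilde U$ bounds the ratio of a current score to a stale one. They name better practical samplers as a direction for future work.

Two questions remain. **1) How close can any practical sampler come to one with current scores?** Smoothness and bounded diversity do not control $\tilde U$, since a score can grow from zero. **2) Does unbiasedness have a cost?** It preserves the objective, but it obliges the server to give weight to clients whose current gradients it has not seen.

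**Toy Example and Motivation.** Suppose one client in $q$ has a gradient of size $q\zeta$ and the others have negligible gradients. Uniform sampling has variance about $q\zeta^2$, and importance sampling about $\zeta^2$. Smoothness allows the important clients to be replaced whenever the model moves a distance $q\zeta/L$, and the model may travel a distance $\Delta/\epsilon$. Finding them each time costs $mL\Delta/(q\zeta\epsilon)$ contacts. Sampling uniformly costs $qL\Delta\zeta^2/\epsilon^4$. These costs balance at $q=\sqrt{m\epsilon^3/\zeta^3}$. We prove that no unbiased strategy beats this heuristic trade-off.

**Our contributions.**

- We prove a lower bound for practical unbiased samplers (Theorem 3.2). It contains a new term $L\Delta\sqrt{m\zeta}/(n\epsilon^{5/2})$.
- We match it up to an absolute constant, with no bound on gradients or score ratios (Theorem 4.1).
- We show that a small controlled bias removes the factor $\kappa$, up to logarithms (Theorem 4.2).

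## 2 Related Work

Learning sampling probabilities from contacted clients is usually treated as a bandit problem. Borsos et al. [5] bound the static regret in variance. El Hanchi and Stephens [6] use stale gradients and smoothness to bound the dynamic regret under decreasing step sizes. Zhao et al. [7] and Zeng et al. [8] turn regret bounds into nonconvex FL guarantees. These are the closest results, and they are upper bounds for particular samplers. A regret lower bound would not settle our question, because large variance need not prevent an iterate from reaching a stationary point.

Drori and Shamir [9] prove an $\epsilon^{-4}$ lower bound for SGD, and Cha et al. [10] prove lower bounds for arbitrary permutations with a constant step size. Neither allows learned importance weights. Oracle lower bounds [11, 12] cannot yield our $\sqrt m\,\epsilon^{-5/2}$ term, since variance reduction with stored gradient vectors needs only $O(m+\sqrt m\,L\Delta/\epsilon^2)$ evaluations [13].

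Our construction borrows two ideas. Sampling noise raises the objective in auxiliary coordinates, as in [9]. Hidden information is redrawn at each stage, as in the active-oracle construction of [11].

## 3 Theoretical Analysis and a Lower Bound for FL Sampling

We minimize $f=\frac1m\sum_{i=1}^mF_i$ over a Euclidean space of arbitrary finite dimension, starting from $x_0=0$. Gradients are exact, so all noise comes from client sampling.

In round $t$, the server contacts at most $n\le m$ clients. Each takes $K\ge1$ gradient steps of size $\eta_L>0$ from $x_t$, with $K\eta_L\le1/L$, and returns the average $g_{t,i}$ of its $K$ gradients. The server sets

$$x_{t+1}=x_t-\sum_iw_{t,i}\,g_{t,i},\qquad w_{t,i}\ge0,\qquad W_t:=\sum_iw_{t,i}\le\frac1L, \tag{1}$$

where uncontacted clients have weight zero. The contacts, weights, $K$ and $\eta_L$ may be randomized. They may depend on all replies received so far, including those of the current round.

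**Definition 3.1.** A method of the form (1) is *practical* if it learns about the individual $F_i$ only through replies. An *oracle* method knows every $F_i$. A method is *unbiased* if, on every fixed instance, the expectation of $w_{t,i}$ given the earlier rounds does not depend on $i$.

The *round complexity* of a class of methods is the least $T$ for which some method in the class achieves $\min_{t\le T}\|\nabla f(x_t)\|\le\epsilon$ with probability at least $1/2$ on every instance.

### 3.1 Assumptions

**Assumption 1 (Smoothness and initial gap).** Each $\nabla F_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Gradient diversity).** For constants $\zeta\le\zeta_G$ and all $x$,

$$\frac1m\sum_i\|\nabla F_i(x)-\nabla f(x)\|\le\zeta,\qquad\max_i\|\nabla F_i(x)-\nabla f(x)\|\le\zeta_G.$$

**Assumption 3 (Accuracy).** $0<\epsilon\le c_0\min\{\zeta,\ L\Delta/\zeta_G\}$, for a small absolute constant $c_0$.

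Assumption 2 implies the dissimilarity condition of [1] with $A=0$ and $\sigma_G^2=\zeta\zeta_G$. Throughout, we write

$$\Gamma=\frac{L\Delta}{\epsilon^2},\qquad z=\frac\zeta\epsilon,\qquad\kappa=\min\Big\{\frac{\zeta_G}\zeta,\ 1+\sqrt{m/z^3}\Big\}.$$

Assumption 3 gives $1/c_0\le z\le\zeta_G/\epsilon\le c_0\Gamma$.

**Table 1: Round complexity for $m\ge z^2$.**

| Information | Unbiased | Upper bound | Lower bound |
|---|---|---|---|
| Oracle | yes or no | $O(\Gamma(1+z^2/n))$ | $\Omega(\Gamma(1+z^2/n))$ |
| Practical | yes | $O(\Gamma(1+\kappa z^2/n))$ | $\Omega(\Gamma(1+\kappa z^2/n))$ |
| Practical | no | $O(\Gamma(1+z^2/n)\log^6\Gamma)$ | $\Omega(\Gamma(1+z^2/n))$ |

### 3.2 Lower Bound for Practical Unbiased Sampling

**Theorem 3.2 (Lower bound).** There is an absolute constant $c>0$ such that the following holds under Assumptions 1–3. Consider a method that runs for $T$ rounds and makes at most $N$ contacts in total.

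**(a)** If $T\le c\Gamma$ or $N\le c\Gamma\min\{m,z^2\}$, then on some instance $\min_{t\le T}\|\nabla f(x_t)\|\ge2\epsilon$ surely. This includes biased and oracle methods.

**(b)** If the method is practical and unbiased, and $N\le c\Gamma\min\{m,\kappa z^2\}$, then on some instance $\min_{t\le T}\|\nabla f(x_t)\|\ge2\epsilon$ with probability at least $3/4$. This holds even if the method is given $f$.

In both cases $\min_t\mathbb E\|\nabla f(x_t)\|^2\ge3\epsilon^2$, which is the criterion used in [1]. The proof is in Appendix B.

**Corollary 3.3 (Optimal round complexity).** If $m\ge z^2$, then for every $n\le m$ the round complexity of practical unbiased methods is $\Theta(\Gamma(1+\kappa z^2/n))$. For every $m$, if the cohort size is free, their optimal total number of contacts is $\Theta(\Gamma\min\{m,\kappa z^2\})$.

The first claim follows from Theorems 3.2 and 4.1, since $\kappa z^2\le2m$ when $m\ge z^2$. For the second, use the better of Theorem 4.1 with $n=1$ and gradient descent with $n=m$.

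**Remark 3.4 (Explanation of the rate).** There are three regimes.

- For $m\lesssim z^3$, stale scores lose only a constant factor against the oracle guarantee.
- For $z^3\lesssim m\lesssim\zeta\zeta_G^2/\epsilon^3$, they force a term $\big(L\Delta\sqrt{m\zeta}/(nT)\big)^{4/5}$ in the squared gradient norm.
- For larger $m$, uniform sampling is minimax optimal among practical unbiased methods.

For example, take $L=\Delta=\zeta=n=1$, $\zeta_G=\epsilon^{-1/2}$ and $m=\lceil\epsilon^{-4}\rceil$. An oracle needs $\Theta(\epsilon^{-4})$ rounds. A practical unbiased method needs $\Theta(\epsilon^{-9/2})$, although it contacts the average client about $\epsilon^{-1/2}$ times.

**Remark 3.5 (Comparison with the rate stated for FedDELTA).** Corollary 3.9 of [1] has no diversity in its $T^{-1/2}$ term. This cannot hold in general, so we use Table 1 as the oracle benchmark.

Let half the clients have $Lx^2/2+\zeta x$ and half have $Lx^2/2-\zeta x$, and start away from the minimizer. DELTA then samples uniformly. With replacement and server rate $\eta$, the sequence $v_t=\mathbb E|f'(x_t)|^2$ satisfies

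$$v_{t+1}=(1-\theta)^2v_t+\theta^2\zeta^2/n,\qquad\theta=\eta\big(1-(1-L\eta_L)^K\big).$$

The rates in [1] give $\theta\asymp\sqrt{Kn/T}$. For large $T$, it follows that $\min_tv_t\ge\min\{v_0,\theta\zeta^2/(2n)\}\asymp\zeta^2\sqrt{K/(nT)}$.

## 4 FedCensus and FedPanel: The Practical Algorithms

Both algorithms use $K=1$. If a client is drawn twice in a round, its weights are added.

**FedCensus** combines the uniform mixing used in [5, 8] with periodic snapshots as in SVRG [14]. It stores one scalar per client. Let $\nu=\lceil m/n\rceil$ and $1/(L\gamma)=\max\{2,40\kappa z^2/n\}$. Repeat:

1. For $\nu$ rounds, use zero weights and collect every score $s_i=\|\nabla F_i(\tilde x)\|$ at the current point $\tilde x$. Let $\bar s$ be their mean.
2. Set $p_i=(s_i+\bar s)/(2m\bar s)$, or $p_i=1/m$ if $\bar s=0$.
3. For $\nu$ rounds, draw $n$ clients independently from $p$. Give a draw of client $i$ the weight $\gamma/(nmp_i)$.

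If $\kappa=\zeta_G/\zeta$, omit steps 1–2 and use $p_i=1/m$ and $\nu=1$. The method is unbiased, and $W_t\le2\gamma\le1/L$.

**Theorem 4.1 (Convergence rate of FedCensus).** Under Assumptions 1–3, within $O(\Gamma(1+\kappa z^2/n))$ rounds the average of $\mathbb E\|\nabla f(x_t)\|^2$ over update rounds is at most $\epsilon^2$. With current scores and no census, the same holds with $\kappa$ replaced by $1$.

Running it with accuracy $\epsilon/2$ gives success probability at least $3/4$, by Markov's inequality. The case of current scores is the classical importance sampling guarantee [3, 4]. The proof is in Appendix C.

**FedPanel** divides gradients into dyadic size levels, in the spirit of multilevel Monte Carlo [15]. For each level, it samples from a random panel of clients that is reused over many rounds. Reuse makes the method biased. Higher levels need larger panels, but their contribution to $\nabla f$ changes more slowly. Appendix D gives the algorithm and its analysis.

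**Theorem 4.2 (Convergence rate of FedPanel).** Under Assumptions 1–3, FedPanel is a practical method of the form (1). For every $m$, with probability at least $4/5$, it reaches $\|\nabla f(x_t)\|\le\epsilon$ within $O(\Gamma(1+z^2/n)\log^6\Gamma)$ rounds.

**Remark 4.3 (Why the weights are capped).** The condition $\eta\eta_LK\le1/L$ of [1] bounds $\mathbb EW_t$. With a floor $p_{\min}$ on the probabilities, the cap in (1) holds once $\eta\eta_LK\le mp_{\min}/L$.

Some cap is necessary for Theorem 3.2(b). Let $\mu_i$ be FedPanel's expected weights in a round, which the server knows. With a tiny probability $\theta$, replace the round by one uniform client $i$ with weight $m(1-\theta)(\max_j\mu_j-\mu_i)/\theta$. The modified method is exactly unbiased, yet it agrees with FedPanel with probability arbitrarily close to one.

## 5 Conclusions, Limitations, and Future Works

For unbiased FedAvg with bounded weights, stale scores multiply the sampling term of the worst-case complexity by $\Theta(\kappa)$. Better scores, dependent sampling, local steps and adaptive step sizes cannot remove this factor. A small bias removes it up to logarithms.

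The lower bound uses high dimension and does not cover momentum or control variates. The upper bounds assume exact gradients and known parameters, and we report no experiments. For $m<z^2$, our bounds are tight in total contacts, but they do not determine the round complexity of small cohorts.

## Appendix A: Techniques

We use two standard inequalities. Ville's inequality says that a nonnegative supermartingale satisfies $\Pr(\sup_tZ_t\ge b)\le\mathbb EZ_0/b$. The vector Bernstein inequality follows from [16, Theorem 3.4]. It says that the mean $\bar Y$ of $P$ independent copies of a Euclidean vector $Y$, with $\|Y\|\le b$ and $\mathbb E\|Y\|^2\le v$, satisfies

$$\Pr(\|\bar Y-\mathbb EY\|>s)\le2\exp\Big(-\frac{Ps^2}{2v+4bs/3}\Big). \tag{2}$$

**Scaling.** Put $\ell=128$ and $D=\Gamma/(4\ell)$, so that $D\ge4$ for small $c_0$. We construct $\ell$-smooth clients with initial gap at most $D$. Replacing $F_i(x)$ by $(4\ell\epsilon^2/L)F_i(Lx/(2\ell\epsilon))$ gives Assumption 1 and multiplies gradients by $2\epsilon$.

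Before this rescaling, the constraints are $W_t\le1/\ell$ and $K\eta_L\le1/\ell$. We need mean diversity at most $z/2$, largest diversity at most $\zeta_G/(2\epsilon)$, and gradient norm at least $1$ along the run.

**The global objective.** The objective consists of a ramp and many ratchets. Define

$$\chi(v)=|v|-\frac{\sin(2\pi|v|)}{2\pi}+\sin^2(\pi v).$$

This function is even and at least $\sin^2(\pi v)$. For $v\ge0$, we have $\chi'(v)=2\sin(\pi v)(\sin(\pi v)+\pi\cos(\pi v))$. Hence $\chi'$ is $21$-Lipschitz and $(\chi')^2\le44\chi$. For every integer $q\ge0$,

$$\chi'(q-\tfrac14)\le-2,\qquad\chi(v)\ge q/2\quad\text{for all }v\ge q-\tfrac14. \tag{3}$$

Let $\psi(\xi)$ equal $1-\xi$ for $\xi\le\frac12$, equal $\frac14+(1-\xi)^2$ on $[\frac12,1]$, and equal $\frac14$ for $\xi\ge1$. For $x=(u,y)$ with $u$ scalar, and a period $\omega>0$, set

$$U(y)=D+\omega^2\sum_r\chi(y_r/\omega),\qquad f(u,y)=U(y)\,\psi\big(u/U(y)\big).$$

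Then $f\ge0$ and $f(0)=D$. On $\Omega=\{2u\le U(y)\}$, we have $\partial_uf=-1$ and $\partial_rf=\omega\chi'(y_r/\omega)$, where $\partial_r=\partial/\partial y_r$.

The gradient of $f$ is locally Lipschitz. With $\xi=u/U$ and $\mathbf v=(1,-\xi\nabla U)$, almost everywhere

$$\nabla^2f=(\psi-\xi\psi')\nabla^2U+\frac{\psi''}{U}\,\mathbf v\mathbf v^\top.$$

Here $0\le\psi-\xi\psi'\le1$ and $\|\nabla U\|^2\le44U$. Also $\psi''$ equals $2$ on $(\frac12,1)$ and vanishes outside $[\frac12,1]$. So $f$ is $111$-smooth, whatever the number of coordinates.

**The ratchet.** Our clients have the form $F_i=f+H_i-\bar H$ with $\bar H=\frac1m\sum_iH_i$. For some $R>0$, they satisfy everywhere

$$\partial_rH_i\le0,\qquad\partial_r\bar H\ge-2\omega,\qquad|\partial_uF_i|<\ell R. \tag{4}$$

The last condition implies that a local run or a server step changes $u$ by less than $R$.

Call the numbers $(q-\frac14)\omega$, for integers $q\ge0$, *stops*. The *notch* of coordinate $r$ at time $t$ is $q_{t,r}=\lfloor y_{t,r}/\omega+\frac14\rfloor$. Put $\Phi_t=\frac{\omega^2}2\sum_rq_{t,r}$. Time $t$ is *safe* if all notches are nonnegative and

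$$2(u_t+R)\le D+\Phi_t. \tag{5}$$

**Lemma A.1 (Ratchet).** Suppose (4) holds and time $t$ is safe.

1. The point $x_t$ and all local iterates of round $t$ lie in $\Omega$. In particular, $\|\nabla f(x_t)\|\ge1$. No notch decreases in round $t$.
2. Let $\beta=(q-\frac14)\omega\le y_{t,r}$ be a stop, and let $a>0$. If $-\partial_rH_i\ge a-(y_r-\beta)$ at all local iterates of client $i$, then $q_{t+1,r}\ge q+aw_{t,i}/(2\omega)-1$.

*Proof.* At a point of $\Omega$ whose coordinate $r$ exceeds a stop by $d\ge0$, (3) and (4) give

$$-\partial_rF_i\ \ge\ (2\omega-21d)-\partial_rH_i-2\omega\ =\ -21d-\partial_rH_i.$$

A local step from this point leaves an excess of at least $(1-21\eta_L)d\ge0$.

If a local iterate has all notches at least those of $x_t$, then (3) and (5) give $U\ge D+\Phi_t\ge2u$. So it lies in $\Omega$. By induction, every local iterate has both properties.

Fix a stop $\beta\le y_{t,r}$, and let $d_k$ be a client's excess over $\beta$ after $k$ local steps. Coordinate $r$ of its negated reply is $(d_K-d_0)/(K\eta_L)$. For every client this is at least $-22d_0$. Therefore $y_{t+1,r}-\beta\ge(1-22W_t)d_0\ge0$, which proves part 1.

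Under the hypothesis of part 2, client $i$ has $d_{k+1}\ge(1-22\eta_L)d_k+\eta_La$. Hence $d_K\ge(1-22K\eta_L)(d_0+K\eta_La)$, and coordinate $r$ of $-g_{t,i}$ is at least $-22d_0+a/2$. Thus $y_{t+1,r}\ge\beta+aw_{t,i}/2$. ∎

## Appendix B: Lower Bound. Proof of Theorem 3.2

### B.1 All clients diverse: part (a)

Let $a=\min\{z/2,\sqrt m\}$, $\omega=8/a$ and $R=1$. Take $y\in\mathbb R^m$ and $H_i=-ay_i$. Every diversity is at most $a$, and (4) holds because $a/m\le2\omega$.

Suppose all times before $t$ are safe. Then $u_t=\sum_{s<t}W_s$ and all notches are nonnegative. Apply Lemma A.1(2) to each contact with client $i$, using $r=i$ and its current notch. This gives

$$\Phi_t\ \ge\ \frac{\omega a}4u_t-\frac{\omega^2}2N\ =\ 2u_t-\frac{32N}{a^2}.$$

So time $t$ is safe if $D\ge2+32N/a^2$. Since $u_t\le T/\ell$, it is also safe if $D\ge2+2T/\ell$. For small $c$, one of these holds. Induction proves part (a). ∎

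### B.2 Hidden diverse clients: part (b)

If $m\le z^3$, then $\kappa\le2$ and part (a) suffices after decreasing $c$. Otherwise set

$$a=\frac1{16}\min\Big\{\frac{\zeta_G}\epsilon,\sqrt{\frac mz}\Big\},\qquad M=\Big\lfloor\frac{mz}{16a}\Big\rfloor,\qquad\rho=\frac Mm,\qquad\omega=\frac{448}{\rho a},\qquad R=a.$$

Then $1\le M\le m$. For small $c_0$,

$$11\le\frac z{32}\le\rho a\le\frac z{16},\qquad\rho a^3\le m,\qquad\rho a^2\ge\frac{\kappa z^2}{1024},\qquad 82a\le D. \tag{6}$$

**The clients.** Let $b:\mathbb R\to[0,1]$ be a $C^1$ piecewise quadratic function that vanishes outside $[1,6]$ and equals $1$ on $[2,5]$, with $|b'|\le2$ and $|b''|\le4$. Let $\phi(0)=0$ and $\phi'(v)=\min\{1,(2-|v|)_+\}$, so that $|\phi|\le3/2$.

Index $y$ by *slots* $(j,r)$, with integers $|j|\le T$ and $1\le r\le M$. Draw independent uniform injections $\pi_j:[M]\to[m]$, and call $\pi_j(r)$ the *owner* of slot $(j,r)$. Define

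$$H_i(u,y)=-a^2\sum_{(j,r):\,\pi_j(r)=i}b(u/a-7j)\,\phi(y_{j,r}/a).$$

At each point, at most one term of $H_i$ is active, and at most $M$ clients have an active term. Each term has gradient norm at most $4a$ and is $8$-smooth.

Hence each $F_i$ is $\ell$-smooth. The mean diversity is at most $8\rho a\le z/2$, and the largest is at most $8a\le\zeta_G/(2\epsilon)$. Condition (4) holds, because $\partial_{j,r}\bar H\ge-a/m\ge-2\omega$ and $|\partial_uF_i|\le1+6a$. Neither $f$ nor $\bar H$ depends on $\pi$.

*Cell* $j$ is the set $7j\le u/a<7j+7$. Its *core* is the set $7j+2\le u/a\le7j+4$. Since $|u_t|\le aT$, only cells with $|j|\le T$ are visited. Slot $(j,r)$ becomes *exposed* when its owner is first contacted in a round that starts in cell $j$. Let $Q$ be the final number of exposed slots.

**Step 1: few slots are exposed.** A local run that starts in cell $j$ moves $u$ by less than $a$, so it meets no other cell's bump. Client $i$'s reply therefore depends on $\pi$ only through which slot of cell $j$ it owns, if any. Reveal this information at each contact. Given the information revealed, each $\pi_j$ is uniform among the consistent injections.

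While at most $m/2$ clients have been contacted in cell $j$, a new client is an owner with probability at most $2\rho$. These contacts expose at most $2\rho N$ slots in expectation. At most $2N/m$ cells receive more than $m/2$ contacts, and they contain at most $2\rho N$ slots. Thus $\mathbb EQ\le4\rho N$. With probability at least $7/8$,

$$Q\le32\rho N. \tag{7}$$

**Step 2: unexposed owners receive weight.** Call a round *counted* if it starts in the core of a cell that has at most $M/2$ exposed slots. Write $\sum'$ for sums over counted rounds. In such a round, let $X_t$ be the total weight given to the owners of that cell's previously unexposed slots.

Condition on $\pi$ and the earlier rounds. Unbiasedness gives $\mathbb EX_t\ge\frac\rho2\mathbb EW_t$. Since $0\le X_t\le W_t\le1$,

$$\exp(\rho W_t/8-X_t)\le(1+\rho W_t/4)(1-X_t/2)\le1+\rho W_t/4-X_t/2.$$

The right side has conditional mean at most $1$. So $\exp\sum'_{s<t}(\rho W_s/8-X_s)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-3}>7/8$,

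$${\sum_{s<t}}'W_s\le\frac8\rho\Big({\sum_{s<t}}'X_s+3\Big)\qquad\text{for all }t\le T. \tag{8}$$

Assume now that (7) and (8) hold and that all times before $t$ are safe. We show that time $t$ is safe.

**Step 3: this weight raises the notches.** Consider a safe round that starts in the core of cell $j$. Where $b=1$ inside $\Omega$, every client has $\partial_uF_i=-1$. Each local run therefore moves forward by at most $1/\ell$ and stays where $b=1$. In particular, $u_{s+1}=u_s+W_s$.

Take the stop $\beta=-\omega/4$. By (6), $\beta\ge-a$. Along the local run of the owner $i$ of slot $(j,r)$,

$$-\partial_{j,r}H_i=a\phi'(y_{j,r}/a)\ge a-(y_{j,r}-\beta).$$

Indeed, $\phi'(y_{j,r}/a)=1$ when $\beta\le y_{j,r}\le a$, and the right side is negative when $y_{j,r}>a$.

By Lemma A.1, an owner with weight $w$ leaves its slot at notch at least $aw/(2\omega)-1$, and this notch does not decrease up to time $t$. Each slot is exposed only once, and an uncontacted owner has weight zero. Hence

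$$\Phi_t\ge\frac{\omega a}4{\sum_{s<t}}'X_s-\frac{\omega^2}2Q. \tag{9}$$

**Step 4: the notches offset the progress.** Let $k$ be the number of integers $j\ge0$ with $(7j+4)a<u_t$. Then $u_t\le(7k+4)a$.

For each such $j$, the first iterate with $u\ge(7j+2)a$ has $u<(7j+3)a$. From there, $u$ advances by exactly $W_s$ per round until it leaves the core. These rounds have total weight at least $a$. They are all counted unless the cell eventually has more than $M/2$ exposed slots, and at most $2Q/M$ cells do. Therefore $ak\le\sum'_{s<t}W_s+2aQ/M$.

Combining this with (8) and (9),

$$\begin{aligned}
2(u_t+a)&\le14{\sum_{s<t}}'W_s+\frac{28aQ}M+10a\\
&\le\frac{448}{\rho\omega a}\Phi_t+\frac{224\,\omega Q}{\rho a}+\frac{336}\rho+\frac{28aQ}M+10a\\
&\le\Phi_t+41a+4\cdot10^6\,\frac N{\rho a^2}.
\end{aligned}$$

The last line uses (7), the definition of $\omega$, and the bounds $1/\rho\le a/11$ and $a/m\le1/(\rho a^2)$.

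By (6), $41a\le D/2$. The last term is also at most $D/2$ when $N\le c\Gamma\kappa z^2$ and $c$ is small. Thus time $t$ is safe.

By induction, all times $t\le T$ are safe with probability at least $3/4$ over $\pi$ and the method's randomness. Some fixed $\pi$ therefore attains this probability. ∎

## Appendix C: Convergence of FedCensus. Proof of Theorem 4.1

Index only the update rounds. Let their number $T'$ be the least multiple of $\nu$ that is at least $4\Delta/(\gamma\epsilon^2)$. Put

$$\theta=\frac{L\gamma}n\le\frac1{40\kappa z^2},\qquad V_t=\frac1{m^2}\sum_i\frac{\|\nabla F_i(x_t)\|^2}{p_i}.$$

Let $G^2$ and $V$ be the averages of $\mathbb E\|\nabla f(x_t)\|^2$ and $\mathbb EV_t$. Smoothness and $L\gamma\le\frac12$ give

$$\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\gamma2\Big(\frac32\|\nabla f(x_t)\|^2-\theta V_t\Big).$$

Summing yields $\frac32G^2-\theta V\le\epsilon^2/2$. Suppose $G>\epsilon$. We show that $\theta V\le G^2$, which gives a contradiction.

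**Uniform case.** Here $V\le G^2+\zeta\zeta_G\le2\kappa z^2G^2$, so $\theta V\le G^2$.

**Census case.** Here $\kappa z^2=z^2+\sqrt{mz}$, so $\theta z^2\le1/40$ and $\theta^2mz\le1/1600$. Put $d_t=L\|x_t-\tilde x\|$ and

$$B_t=\frac1m\sum_i\|\nabla F_i(x_t)\|\le\zeta+\|\nabla f(x_t)\|.$$

Smoothness gives $\|\nabla F_i(x_t)\|\le s_i+d_t$ and $\bar s\le B_t+d_t$. Hence

$$V_t\le\frac2m\sum_i\|\nabla F_i(x_t)\|\,\frac{\bar s(s_i+d_t)}{s_i+\bar s}\le2B_t(\bar s+d_t)\le2B_t^2+4B_td_t.$$

The final bound also holds when $\bar s=0$, since then $V_t\le B_td_t$.

Let $B=\zeta+G$, and let $d^2$ be the average of $\mathbb Ed_t^2$. By Cauchy–Schwarz, $V\le2B^2+4Bd$. Split $x_t-\tilde x$ into its drift and martingale parts, each with at most $\nu$ terms. Since $n\nu\le2m$,

$$d^2\le2L^2\gamma^2(\nu^2G^2+\nu V/n)\le8\theta^2m^2G^2+4\theta^2mV.$$

It follows that

$$V\le2B^2+12\theta mBG+8\theta B\sqrt{mV}\le2B^2+12\theta mBG+32\theta^2mB^2+V/2.$$

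Thus $V\le5B^2+24\theta mBG$. Since $B\le2zG$, we obtain $\theta V\le(20\theta z^2+48\theta^2mz)G^2\le G^2$.

**Counting rounds.** The total is at most $2T'=O(\nu+\Gamma(1+\kappa z^2/n))$. In the census case, $\sqrt{m/z}\le\zeta_G/\epsilon\le\Gamma$. So $m=\sqrt{m/z}\sqrt{mz}\le\Gamma\kappa z^2$, and $\nu$ is absorbed.

With current scores, $d_t=0$ and $V\le2B^2$. The same proof applies with $\kappa=\nu=1$. ∎

## Appendix D: Convergence of FedPanel. Proof of Theorem 4.2

**Levels.** Let $J$ be the least integer with $2^{J-1}\zeta\ge\zeta_G+\sqrt{40L\Delta}$. For $0\le k<J$, put $a_k=2^k\zeta$. Let $\Pi_k$ be the projection onto the ball of radius $a_k$, with $\Pi_{-1}=0$.

The map $C_k=\Pi_k-\Pi_{k-1}$ is $2$-Lipschitz and has norm at most $a_k$. It has the form $C_k(v)=c_k(v)v$ with $c_k(v)\in[0,1]$. Client $i$ is *active* at level $k$ and point $x$ if $C_k(\nabla F_i(x))\ne0$. Put $G_k(x)=\frac1m\sum_iC_k(\nabla F_i(x))$.

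If $f(x)-\inf f\le20\Delta$, then $\|\nabla f(x)\|^2\le40L\Delta$. All client gradients then have norm at most $a_{J-1}$, so $\sum_kG_k(x)=\nabla f(x)$.

**Algorithm.** Set

$$\delta=\frac1{72Jz},\quad\frac1{L\gamma}=5J+\frac{288J^2z^2}n,\quad T_1=\Big\lceil\frac{80\Delta}{\gamma\epsilon^2}\Big\rceil,\quad\lambda=\ln(80JT_1),\quad P_k=\Big\lceil\frac{2^{k+2}\lambda}{\delta^2}\Big\rceil.$$

Repeat the following $T_1$ times, with $x$ the current point.

1. *Refresh* each level $k$ that has no anchor $\tilde x_k$, or has $L\|x-\tilde x_k\|>\delta a_k$. Set $\tilde x_k=x$ and contact a panel of $P_k$ independent uniform clients, using $\lceil P_k/n\rceil$ rounds with zero weights. Record the active entries, their fraction $\hat\alpha_k$, and their coefficients $c_{k,i}=c_k(\nabla F_i(\tilde x_k))$.
2. *Update* with $n$ independent draws. Each draw picks a uniform level $k$ and then a uniform active entry $i$ of its panel, with weight $\gamma J\hat\alpha_kc_{k,i}/n$. The draw is skipped if there is no active entry.

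The total weight is at most $\gamma J\le1/L$.

**Panel accuracy.** Let $\alpha_k$ be the fraction of all clients active at the anchor, and let $S_k=\zeta+\alpha_ka_k$. Call a panel *good* if its means of both $C_k(\nabla F_i(\tilde x_k))$ and $a_k\mathbf 1\{i\text{ active}\}$ are within $\delta S_k$ of the population means.

Both variables have norm at most $a_k$ and second moment at most $a_kS_k$. By (2), a new panel is bad with conditional probability at most

$$4\exp\big(-P_k\delta^2S_k/(4a_k)\big)\le4e^{-\lambda}.$$

At most $JT_1$ panels are drawn, so all are good with probability at least $19/20$.

**One update.** Suppose the panels are good, $f(x)-\inf f\le20\Delta$, and $\|\nabla f(x)\|>\epsilon$. Put $B=\zeta+\|\nabla f(x)\|\le2z\|\nabla f(x)\|$.

For $k\ge1$, a client active at $x$ or at $\tilde x_k$ has $\|\nabla F_i(x)\|>a_k/4$. By Markov's inequality, the fraction of such clients is at most $4B/a_k$. This bound is trivial for $k=0$. Hence $S_k\le5B$ and $\hat\alpha_ka_k\le5B$.

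The expected update is $-\gamma\mu$, where $\mu=\sum_kP_k^{-1}\sum_ic_{k,i}\nabla F_i(x)$ and the inner sum runs over active panel entries. The $k$-th summand differs from $G_k(x)$ by three errors:

- Moving the panel's gradients from $x$ to $\tilde x_k$ costs at most $\hat\alpha_k\delta a_k\le5\delta B$.
- The sampling error at $\tilde x_k$ is at most $5\delta B$.
- The change $\|G_k(\tilde x_k)-G_k(x)\|$ is at most $2\delta a_k\cdot4B/a_k=8\delta B$.

Thus $\|\mu-\nabla f(x)\|\le18J\delta B\le\frac12\|\nabla f(x)\|$. Each sampled vector $J\hat\alpha_kc_{k,i}\nabla F_i(x)$ has norm at most $J\hat\alpha_k(1+\delta)a_k\le12Jz\|\nabla f(x)\|$. The next point $x^+$ therefore satisfies

$$\mathbb E\|x^+-x\|^2\le\gamma^2\Big(\frac94+\frac{144J^2z^2}n\Big)\|\nabla f(x)\|^2\le\frac\gamma{2L}\|\nabla f(x)\|^2. \tag{10}$$

Smoothness now gives

$$\mathbb Ef(x^+)\le f(x)-\frac\gamma4\|\nabla f(x)\|^2. \tag{11}$$

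**Stopping.** Index the updates by $t$. Let $\tau$ be the first index at which $\|\nabla f(x_t)\|\le\epsilon$, or $f(x_t)-\inf f>20\Delta$, or a panel is bad, or $t=T_1$. By (11),

$$\mathbb E\sum_{t<\tau}\gamma\|\nabla f(x_t)\|^2\le4\Delta,\qquad\mathbb E\tau\le T_1/20. \tag{12}$$

Each of the last three stopping conditions has probability at most $1/20$. This follows from Ville's inequality, the panel bound, and Markov's inequality, respectively.

**Counting rounds.** Up to $\tau$, split the updates into drift and martingale parts. By (12) and $\|\mu\|\le\frac32\|\nabla f\|$, the drift has expected total length at most $6\Delta/\epsilon$. By (10) and (12), the squared martingale increments have expected sum at most $2\Delta/L$.

Put $r_k=\delta a_k/L$. Between consecutive anchors of level $k$, one of the two parts has displacement at least $r_k/2$. Refresh times are bounded stopping times, so the martingale displacements between them are orthogonal in $L^2$. The expected number of level-$k$ refreshes is therefore at most

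$$1+\frac{12\Delta}{\epsilon r_k}+\frac{8\Delta}{Lr_k^2}=O\big(1+J^22^{-k}\Gamma\big).$$

Each refresh takes $O(1+2^k\lambda J^2z^2/n)$ rounds. Assumption 3 gives $2^J=O(\Gamma)$ and $\lambda=O(\log\Gamma)$. Summing over levels and adding the updates, the expected number of rounds up to $\tau$ is $O(\Gamma(1+z^2/n)\log^6\Gamma)$.

The number of rounds exceeds twenty times its expectation with probability at most $1/20$. The total failure probability is thus at most $1/5$. ∎
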